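\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\selection}{\textsc{Selection}\xspace}
\newcommand{\tsp}{\textsc{TSP}\xspace}
\newcommand{\mro}{\textsc{MRO}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\allowdisplaybreaks

\begin{document}

\title{Tight Approximation Bounds for Generating Hard Instances in Robust Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benchmark instances for min-max combinatorial optimization can be generated by perturbing $N$ cost scenarios so that the robust optimal value becomes as large as possible. Goerigk and Maher, who proposed this model, proved that the master problem of their iterative algorithm is NP-hard, and that a generalization of the model with coupled scenarios is $\Sigma^p_2$-complete. Both proofs need an unbounded number of scenarios, and both results concern exact solutions.

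In this paper we determine the approximation threshold of both problems for every fixed $N\ge 2$, without any coupling. A linear program gives an $N$-approximation. For every $\varepsilon>0$, a factor of $N-\varepsilon$ is NP-hard for the master problem, and $\Sigma^p_2$-hard for the full model with the directed \textsc{Traveling Salesman} problem. With the \selection problem, the full model is $\Sigma^p_2$-complete already for two scenarios, but it has a polynomial-time approximation scheme for every fixed $N$.
\end{abstract}

\section{Introduction}

Let $\X\subseteq\{0,1\}^n$ be the feasible set of a combinatorial problem, and let $\pmb{c}^1,\ldots,\pmb{c}^N\in\R^n_+$ be cost scenarios. The corresponding min-max problem
\[ \min_{\pmb{x}\in\X}\ \max_{i\in\{1,\ldots,N\}} \pmb{c}^i\pmb{x} \]
is one of the basic models of robust optimization, see \cite{KY97,ABV09}. To obtain challenging test instances for it, Goerigk and Maher \cite{GM20} let each scenario $\pmb{c}^i$ vary in a set $\cU_i$, which is a box intersected with one equation, and maximize the min-max value. They call this problem \mro (``maximize robust objective''). Their exact algorithm repeatedly solves a \emph{master problem}, in which $\X$ is replaced by a list of $K$ candidate solutions. The approach has since been carried over to other decision criteria and uncertainty sets \cite{GK22}.

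Two complexity results are given in \cite{GM20}. The first is that the master problem is NP-hard. It comes from \textsc{Hitting Set}, with $N$ being the size of the hitting set. The second is that \mro becomes $\Sigma^p_2$-complete if $\cU_1\times\dots\times\cU_N$ is replaced by a general polyhedron. Here $N$ is the number of clauses of a formula, and the polyhedron is needed to make all scenarios use the same truth assignment. This leaves three questions. Is the model with independent sets $\cU_i$ also $\Sigma^p_2$-hard? Does a small number of scenarios help? How well can the two problems be approximated?

To the best of our knowledge, later work has not answered them. The closest results concern $K$-adaptability and min-max-min optimization \cite{BK17}, where one also prepares several vectors and uses the best of them. With continuous decisions, NP-hardness is known for two policies in a general linear model \cite{BC10} and for a treatment planning model \cite{Q25}. The recent classification in \cite{PKGH26} covers exact decision problems for general linear and integer descriptions. The framework of \cite{GW25} gives $\Sigma^p_2$-completeness for interdiction and regret versions of many NP-complete problems. In these problems the first player makes a discrete choice, whereas in \mro this player chooses from a convex set.

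We answer all three questions. The following statements hold for every fixed $N\ge2$ and every $\varepsilon>0$, with the sets $\cU_i$ from \cite{GM20}.
\begin{itemize}
\item The master problem has a polynomial-time $N$-approximation, and it is NP-hard to approximate within $N-\varepsilon$ (Theorems~\ref{th:upper} and~\ref{th:master}).
\item \mro has an $N$-approximation that solves polynomially many nominal problems. For the \textsc{Traveling Salesman} problem (\tsp) in a directed graph, it is $\Sigma^p_2$-hard to approximate within $N-\varepsilon$ (Theorems~\ref{th:upper} and~\ref{th:tsp}). Hence polynomially many calls to a mixed-integer programming solver cannot guarantee a better constant, unless the polynomial hierarchy collapses.
\item For \selection, where $\X=\{\pmb{x}\in\{0,1\}^n:\sum_k x_k=p\}$, \mro is $\Sigma^p_2$-complete, but has a polynomial-time approximation scheme (Theorems~\ref{th:sel} and~\ref{th:ptas}). With one scenario it is polynomially solvable.
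\end{itemize}
The hardness for \selection also completes an entry of the classification in \cite{PKGH26} (Corollary~\ref{cor:adapt}).

Our lower bounds build on three known ideas. The conditioning argument in Lemma~\ref{lem:probe} is adapted from the analysis of two-prover protocols by Feige and Kilian \cite{FK00}. The random coloring in Lemma~\ref{lem:sample} has the role of the partition systems in hardness proofs for \textsc{Set Cover} \cite{LY94,F98}. Error-correcting codes were used for inapproximability at the second level of the hierarchy by Umans \cite{U99}.

Section~\ref{sec:model} states the model, and Section~\ref{sec:alg} presents the approximation algorithms. The matching lower bounds follow in Section~\ref{sec:hard}. In Section~\ref{sec:sel} we treat \selection with two scenarios, and Section~\ref{sec:concl} closes with open questions. The approximation scheme is analyzed in Appendix~\ref{app:ptas}.

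\section{The Optimization Model and Its Master Problem}\label{sec:model}

We write $[n]=\{1,\ldots,n\}$, and identify a binary vector with the set of items it contains. The input consists of a nonempty set $\X$, rational numbers $b,C\ge0$, and rational initial scenarios $\tilde{\pmb{c}}^1,\ldots,\tilde{\pmb{c}}^N\in[0,C]^n$. With $\underline{c}^i_k=\max\{\tilde c^i_k-b,0\}$ and $\overline{c}^i_k=\min\{\tilde c^i_k+b,C\}$, let
\[ \cU_i=\Big\{\pmb{c}^i\in\R^n:\ \underline{c}^i_k\le c^i_k\le\overline{c}^i_k\ \ \forall k\in[n],\quad \sum_{k\in[n]}c^i_k=\sum_{k\in[n]}\tilde c^i_k\Big\}. \]
For $\pmb{c}=(\pmb{c}^1,\ldots,\pmb{c}^N)$ put $F(\pmb{c})=\min_{\pmb{x}\in\X}\max_{i\in[N]}\pmb{c}^i\pmb{x}$. The problem is
\begin{equation}
\opt=\max\{F(\pmb{c}):\pmb{c}\in\cU_1\times\dots\times\cU_N\}. \tag{MRO}
\end{equation}
Its decision version asks whether $\opt\ge t$ for a given $t$. The master problem is the case where $\X=\{\pmb{x}^1,\ldots,\pmb{x}^K\}$ is given as a list.

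If $b=C=1$ and all $\tilde c^i_k=1/n$, then every $\cU_i$ is the unit simplex. We call this a \emph{simplex instance} and denote its optimal value by $\opt(\X)$. The NP-hardness proof in \cite{GM20} uses such instances.

For illustration, take the simplex instance in which one of three items must be chosen and $N=3$. Two feasible scenario sets are
\begin{center}
\begin{tabular}{r|ccc}
item & 1 & 2 & 3\\ \hline
$\pmb{c}^1$ & 1 & 0 & 0\\
$\pmb{c}^2$ & 0 & 1 & 0\\
$\pmb{c}^3$ & 0 & 0 & 1
\end{tabular}
\qquad\qquad
\begin{tabular}{r|ccc}
item & 1 & 2 & 3\\ \hline
$\pmb{c}^1$ & 1/3 & 1/3 & 1/3\\
$\pmb{c}^2$ & 1/3 & 1/3 & 1/3\\
$\pmb{c}^3$ & 1/3 & 1/3 & 1/3
\end{tabular}
\end{center}
They have the same sum, but objective values $1$ and $1/3$. Thus a factor of $N$ can be gained if the scenarios specialize on different solutions. Our lower bounds show that it is hard to recognize when such a specialization is possible.

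We call a problem NP-hard (or $\Sigma^p_2$-hard) to approximate within $\rho$ if it is hard for that class to distinguish $\opt\ge t$ from $\opt<t/\rho$. The value $F(\pmb{c})$ can be computed in polynomial time for the master problem, and with an NP oracle for \selection and \tsp. Such a result therefore also applies to algorithms that only return scenarios.

\section{Approximation Methods}\label{sec:alg}

The first method replaces the worst scenario by the sum of all scenarios. Its analysis is the usual one for the midpoint heuristic (see \cite{ABV09}).

\begin{theorem}\label{th:upper}
Feasible scenarios $\hat{\pmb{c}}$ with $F(\hat{\pmb{c}})\ge\opt/N$ can be found in polynomial time, given an oracle that minimizes nonnegative linear functions over $\X$. In particular, the master problem has a polynomial-time $N$-approximation.
\end{theorem}
\begin{proof}
Consider the linear program
\begin{equation}\label{eq:lp}
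\begin{aligned}
\max\ & t\\
\text{s.t. } & t\le\sum_{i\in[N]}\pmb{c}^i\pmb{x} && \forall\pmb{x}\in\X\\
& \pmb{c}^i\in\cU_i && \forall i\in[N]
\end{aligned}
\end{equation}
Its separation problem needs one call to the oracle, so the ellipsoid method finds an optimal solution $(\hat t,\hat{\pmb{c}})$ in polynomial time \cite{GLS88}. The sum of $N$ nonnegative numbers lies between their maximum and $N$ times their maximum. Hence $\opt\le\hat t\le N F(\hat{\pmb{c}})$.
\end{proof}

For $N=1$ the method is exact. If $\X$ contains all sets of $p$ items, a much better guarantee is possible.

\begin{theorem}\label{th:ptas}
For every fixed $N$, \mro for \selection has a polynomial-time approximation scheme.
\end{theorem}

The proof is given in Appendix~\ref{app:ptas}.

\section{Hardness of Approximation}\label{sec:hard}

We now show that the factor $N$ in Theorem~\ref{th:upper} is best possible. One construction serves both problems. We describe it in Section~\ref{sec:constr} and analyze it in Section~\ref{sec:cheap}. It is then applied to the master problem in Section~\ref{sec:master} and to the \tsp in Section~\ref{sec:tsp}.

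\subsection{Setup}\label{sec:constr}

Fix $N\ge2$ and $\varepsilon\in(0,1)$, and choose a rational $\delta\in(0,1/4]$ with
\begin{equation}\label{eq:delta}
\frac{1-\delta}{1/N+6\delta}>N-\varepsilon.
\end{equation}
A further constant $\eta\in(0,\delta]$ will be specified in each application. Define the constants
\[ M=\frac{5N}{\eta},\qquad R=\Big\lceil\frac{100N^2}{\eta}\Big\rceil,\qquad L=\Big\lceil\frac{100NRM^2}{\eta^2}\Big\rceil,\qquad m_0=\Big\lceil\frac{4NM^2}{\delta^2}\Big\rceil. \]

A \emph{constraint system} consists of finite sets $V$ of variables, $\Gamma$ of values, and $E$ of constraints. Each $e\in E$ has a scope $V(e)\subseteq V$ of one, two or three variables, and a nonempty set $A(e)\subseteq\Gamma^{V(e)}$ of allowed answers. A \emph{word} is a map $w:V\to\Gamma$. It satisfies $e$ if its restriction $w|_e$ to $V(e)$ lies in $A(e)$.

An \emph{array} is a matrix $S\in\Omega:=E^{R\times L}$ of constraints. An \emph{item} is a triple $(j,S,a)$ with a \emph{color} $j\in[N]$, an array $S$, and answers $a_{d,\ell}\in A(S_{d,\ell})$ for all $d\in[R]$ and $\ell\in[L]$. The set $I$ of items has size at most $N(|E||\Gamma|^3)^{RL}$, which is polynomial in $|E|$ and $|\Gamma|$.

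If $w$ satisfies all constraints, we define the \emph{scenarios induced by $w$} as follows. For every array $S$, scenario $j$ puts cost $1/|\Omega|$ on the item $(j,S,a)$ whose answers are the restrictions of $w$. All other costs are zero. These $N$ scenarios lie in the unit simplex.

A \emph{probe} of length $r\in\{0,\ldots,R\}$ is a sequence $T=((\ell_1,z_1),\ldots,(\ell_r,z_r))$ of elements of $[L]\times V$. An array $S$ \emph{fits} $T$ if $z_d\in V(S_{d,\ell_d})$ for all $d\in[r]$. In this case, the \emph{trace} of an item $(j,S,a)$ is
\[ \big(a_{1,\ell_1}(z_1),\ldots,a_{r,\ell_r}(z_r)\big)\in\Gamma^r. \]
For a given probe $T$, let $I_\tau$ be the set of items whose array fits $T$ and whose trace is $\tau$. Given also $r<R$, a column $\ell\in[L]$, and a word $w_\tau$ for each $\tau\in\Gamma^r$, let
\[ D_\tau=\{(j,S,a)\in I_\tau:\ a_{r+1,\ell}\ne w_\tau|_{S_{r+1,\ell}}\} \]
be the set of items that deviate from $w_\tau$ in position $(r+1,\ell)$.

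Our solutions will choose one color for each trace. In the scenarios induced by $w$, all items with positive cost and fitting array have the same trace $(w(z_1),\ldots,w(z_r))$. Whatever color is chosen for it, one scenario is charged in full. If instead the costs are spread over many traces, a random choice of colors collects only about a fraction $1/N$ of each scenario.

\subsection{Finding a Cheap Solution}\label{sec:cheap}

Let $\pmb{c}^1,\ldots,\pmb{c}^N$ be arbitrary vectors in the unit simplex of $\R^I$. For $J\subseteq I$, let $J[S]$ be the set of items in $J$ with array $S$. We call $S$ \emph{overloaded} if $|\Omega|\sum_{i\in[N]}\sum_{k\in I[S]}c^i_k>M$. At most a fraction $N/M$ of the arrays is overloaded. Define
\[ h^i_J(S)=\begin{cases}0&\text{if $S$ is overloaded,}\\ |\Omega|\sum_{k\in J[S]}c^i_k&\text{otherwise,}\end{cases}\qquad\qquad h_J=\sum_{i\in[N]}h^i_J. \]
Then $0\le h_J\le h_I\le M$, and each $h^i_I$ has average at most $1$ over $\Omega$.

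We use the following random experiment. Draw $S\in\Omega$ uniformly. Independently for each row $d\in[R]$, draw $\ell_d\in[L]$ uniformly and then $z_d\in V(S_{d,\ell_d})$ uniformly. Let $T_r$ be the probe formed by the first $r$ pairs. For a probe $T$ of length $r$ that has positive probability, $\PP_T$, $\E_T$ and $\Var_T$ refer to conditioning on $T_r=T$. Under $\PP_T$, the array fits $T$, and the entries in rows $r+1,\ldots,R$ are independent and uniform in $E$. We write
\[ \mu^i_T(J)=\E_T\,h^i_J(S),\qquad \mu_T(J)=\E_T\,h_J(S). \]

Let $T$ have length $r<R$, and let $T'=T_{r+1}$ be its random extension. Every function $h$ of the array satisfies
\begin{equation}\label{eq:bessel}
\E_T\big[(\E_{T'}h-\E_Th)^2\big]\ \le\ \frac1L\sum_{\ell\in[L]}\Var_T\big(\E_T[h\mid S_{r+1,\ell}]\big)\ \le\ \frac{\E_T[h^2]}{L}.
\end{equation}
The first inequality is Jensen's inequality: given $\ell_{r+1}=\ell$, the variable $z_{r+1}$ depends on $S$ only through $S_{r+1,\ell}$, so $\E_{T'}h$ is a conditional expectation of $\E_T[h\mid S_{r+1,\ell}]$. The second is Bessel's inequality: the functions $\E_T[h\mid S_{r+1,\ell}]-\E_Th$ are the projections of $h$ onto the spaces of centered functions of $S_{r+1,\ell}$, and these $L$ spaces are orthogonal by independence.

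The first lemma provides a probe under which no scenario gains much mass, and under which the deviating items are spread over many traces.

\begin{lemma}\label{lem:probe}
There exist a probe $T$ of positive probability and length $r<R$, a column $\ell$, and words $w_\tau$, $\tau\in\Gamma^r$, such that
\begin{enumerate}
\item[(a)] $\PP_T(S\text{ is overloaded})\le\eta$,
\item[(b)] $\mu^i_T(I)\le1+\eta$ for all $i\in[N]$,
\item[(c)] $\sum_\tau\mu_T(D_\tau)^2\le\eta$,
\item[(d)] $\sum_\tau v_\tau\le\eta$, where $v_\tau=\Var_T(\E_T[h_{I_\tau}\mid S_{r+1,\ell}])$.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin by choosing $r$. Let $\Phi_r=\E\sum_{\tau\in\Gamma^r}\mu_{T_r}(I_\tau)^2$, so that $\Phi_0\le N^2$ and $\Phi_R\ge0$. For $r<R$ write $T=T_r$ and $T'=T_{r+1}$. For $\sigma\in\Gamma$, the set $I_{\tau\sigma}$ refers to the probe $T'$. Under $\PP_{T'}$ the array fits $T'$, and hence $\mu_{T'}(I_\tau)=\sum_\sigma\mu_{T'}(I_{\tau\sigma})$.

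We have $\sum_\tau h_{I_\tau}^2\le h_I^2\le M^2$. Applying \eqref{eq:bessel} to each $h_{I_\tau}$ for fixed $T$ and then averaging gives $\E\sum_\tau\mu_{T'}(I_\tau)^2\le\Phi_r+M^2/L$. Therefore
\[ G_r:=\E\sum_\tau\Big(\mu_{T'}(I_\tau)^2-\sum_\sigma\mu_{T'}(I_{\tau\sigma})^2\Big)\le\Phi_r-\Phi_{r+1}+\frac{M^2}{L}. \]
Summing over $r=0,\ldots,R-1$ shows that some $r$ satisfies $G_r\le N^2/R+M^2/L\le\eta/50$. Fix this $r$.

Next we define the words, for every possible $T$ and $\ell$. If the extension $T'$ of $T$ by $(\ell,z)$ has positive probability, let $w_\tau(z)$ be a value $\sigma$ that maximizes $\mu_{T'}(I_{\tau\sigma})$, and put
\[ u_\tau(z)=\mu_{T'}(I_\tau)-\max_\sigma\mu_{T'}(I_{\tau\sigma}). \]
For all other $z$, the value $w_\tau(z)$ is arbitrary. Nonnegative numbers $y_\sigma$ with sum $Y$ and maximum $y^*$ satisfy $Y^2-\sum_\sigma y_\sigma^2\ge Y(Y-y^*)\ge(Y-y^*)^2$. Consequently,
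\[ \E\sum_\tau u_\tau(z_{r+1})^2\le G_r. \]
The number $u_\tau(z)$ is the $\mu_{T'}$-mass of the items in $I_\tau$ with $a_{r+1,\ell}(z)\ne w_\tau(z)$. An item of $D_\tau$ has this property for at least one of the at most three variables $z\in V(S_{r+1,\ell})$. Averaging over $z_{r+1}$ thus gives
\[ \mu_T(D_\tau)\le3\,\E_T[u_\tau(z_{r+1})\mid\ell_{r+1}=\ell]. \]
By Jensen's inequality, the sum in (c) has expectation at most $9G_r\le9\eta/50$ for the random pair $(T,\ell)=(T_r,\ell_{r+1})$.

Finally, we bound the probability that this random pair violates one of the conditions. By Markov's inequality, (c) fails with probability at most $9/50$. The left-hand side of (a) has expectation at most $N/M=\eta/5$, so (a) fails with probability at most $1/5$. By \eqref{eq:bessel}, the sum in (d) has expectation at most $M^2/L\le\eta/100$, so (d) fails with probability at most $1/100$. For (b), the sequence $\mu^i_{T_0}(I),\ldots,\mu^i_{T_r}(I)$ is a martingale that starts at a constant of at most $1$. By \eqref{eq:bessel}, its last term has variance at most $RM^2/L\le\eta^2/(100N)$. By Chebyshev's inequality and a union bound over $i$, (b) fails with probability at most $1/100$. The four probabilities add up to less than $1$.
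\end{proof}

The second lemma turns sets that are spread over many traces into a solution that is cheap in all scenarios simultaneously.

\begin{lemma}\label{lem:sample}
Let $T$ and $\ell$ be as in Lemma~\ref{lem:probe}, and let $J_\tau\subseteq I_\tau$ be sets with $\sum_\tau\mu_T(J_\tau)^2\le\delta^2/(2N)$. Let $m\ge m_0$ be an integer with $|E|\ge4m^2$. Then there exist a map $f:\Gamma^r\to[N]$ and arrays $S^1,\ldots,S^m$, which fit $T$ and have pairwise different entries in position $(r+1,\ell)$, such that
\begin{equation}\label{eq:x}
\pmb{x}=\bigcup_{\tau\in\Gamma^r}\big\{(j,S,a)\in J_\tau:\ j=f(\tau),\ S\in\{S^1,\ldots,S^m\}\big\}
\end{equation}
satisfies $\pmb{c}^i\pmb{x}\le(1/N+5\delta)\,m/|\Omega|$ for all $i\in[N]$.
\end{lemma}
\begin{proof}
Draw the values $f(\tau)$ independently and uniformly. Let $J$ be the union, over all $\tau$, of the items of color $f(\tau)$ in $J_\tau$. Then $\mu^i_T(J)$ is a sum of independent terms, and the term for $\tau$ lies in $[0,\mu_T(J_\tau)]$. The sum has variance at most $\delta^2/(2N)$, and by (b) it has mean at most $(1+\eta)/N\le1/N+\delta$. It therefore exceeds $1/N+2\delta$ with probability at most $1/(2N)$. Fix $f$ such that $\mu^i_T(J)\le1/N+2\delta$ for all $i$.

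Now draw $S^1,\ldots,S^m$ independently from $\PP_T$, conditioned on not being overloaded. By (a), each $h^i_J(S^u)$ has mean at most
\[ \frac{1/N+2\delta}{1-\delta}\le(1/N+2\delta)(1+2\delta)\le1/N+4\delta, \]
and it has variance at most $M^2$. By Chebyshev's inequality, the probability that $\frac1m\sum_u h^i_J(S^u)>1/N+5\delta$ for some $i$ is at most $NM^2/(m\delta^2)\le1/4$. Again by (a), the entry $S^u_{r+1,\ell}$ takes each value with probability at most $2/|E|$. Two of these entries thus coincide with probability at most $\binom m2\cdot2/|E|\le1/4$. Choose an outcome in which neither event occurs. Its arrays are distinct and not overloaded, so $\pmb{c}^i\pmb{x}=\sum_u h^i_J(S^u)/|\Omega|$.
\end{proof}

To embed our solutions into a combinatorial problem we need auxiliary items, and the scenarios may put cost on these as well. This has little effect if each auxiliary item is rarely needed.

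\begin{lemma}\label{lem:pad}
Let $I\subseteq I'$, and let $\X'\subseteq\{0,1\}^{I'}$ be nonempty with projection $\X=\{\pmb{x}'\cap I:\pmb{x}'\in\X'\}$. Suppose that for each $\pmb{x}\in\X$ there is a random $\pmb{x}'\in\X'$ with $\pmb{x}'\cap I=\pmb{x}$ that contains each item of $I'\setminus I$ with probability at most $\rho$. Then $\opt(\X)\le\opt(\X')\le\opt(\X)+N\rho$.
\end{lemma}
\begin{proof}
For the first inequality, extend the scenarios by zeros. For the second, take any scenarios in the simplex of $\R^{I'}$. Their restrictions to $I$ are dominated by vectors in the simplex of $\R^I$. Hence some $\pmb{x}\in\X$ costs at most $\opt(\X)$ in each of them. The expected cost of $\pmb{x}'\setminus I$, summed over all scenarios, is at most $N\rho$, and some outcome is no more expensive than this.
\end{proof}

\subsection{The Master Problem}\label{sec:master}

\begin{theorem}\label{th:master}
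For every fixed $N\ge2$ and $\varepsilon\in(0,1)$, the master problem is NP-hard to approximate within $N-\varepsilon$. This holds for simplex instances in which all candidates are solutions of one \selection problem.
\end{theorem}
\begin{proof}
We start from the PCP theorem \cite{ALMSS98}: there is a rational $\gamma\in(0,1)$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

Set $\eta=\gamma^2\delta^2/(8N)$ and $m=m_0$. Given a formula, repeat all clauses equally often so that there are at least $4m^2$ of them. Let $E$ be the set of these clauses, with copies regarded as distinct. Let $\Gamma=\{0,1\}$, and let $A(e)$ be the set of assignments to the variables of $e$ that satisfy $e$. Put $t=m/|\Omega|$.

The list $\X$ contains the set \eqref{eq:x} with $J_\tau=I_\tau$ for every probe $T$ of length $r<R$, every $f:\Gamma^r\to[N]$, and every $m$ distinct arrays that fit $T$. There are at most $R(L|V|)^RN^{2^R}|\Omega|^m$ such choices. As $N$, $R$, $L$ and $m$ are constants, the list can be written down in polynomial time.

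Suppose that $w$ satisfies the formula, and take the scenarios induced by $w$. For any candidate, let $\tau=(w(z_1),\ldots,w(z_r))$ and $j=f(\tau)$. For each of its $m$ arrays, the candidate contains the item on which scenario $j$ puts cost $1/|\Omega|$. Hence $\opt(\X)\ge t$.

Suppose now that every word violates at least a fraction $\gamma$ of the clauses. Take arbitrary scenarios and apply Lemma~\ref{lem:probe}. Let $B_\tau\subseteq E$ be the set of clauses violated by $w_\tau$. Items only carry satisfying answers, so every item of $I_\tau$ with $S_{r+1,\ell}\in B_\tau$ belongs to $D_\tau$. For uniform $e\in E$, the function $\psi_\tau(e)=\E_T[h_{I_\tau}\mid S_{r+1,\ell}=e]$ has mean $\mu_T(I_\tau)$ and variance $v_\tau$. By the Cauchy--Schwarz inequality,
\[ \mu_T(D_\tau)\ge\frac1{|E|}\sum_{e\in B_\tau}\psi_\tau(e)\ge\gamma\,\mu_T(I_\tau)-\sqrt{v_\tau}. \]
Together with (c) and (d), this yields
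\[ \sum_\tau\mu_T(I_\tau)^2\le\frac2{\gamma^2}\sum_\tau\big(\mu_T(D_\tau)^2+v_\tau\big)\le\frac{4\eta}{\gamma^2}=\frac{\delta^2}{2N}. \]
Lemma~\ref{lem:sample} therefore applies with $J_\tau=I_\tau$, and the set it produces is in $\X$. Hence $\opt(\X)\le(1/N+5\delta)t$.

It remains to give all candidates the same size $p=|I|$. Add $W=\lceil N/(\delta t)\rceil$ blocks of $p$ new items each, and note that $W$ is polynomially bounded. Replace each candidate $\pmb{x}$ by $W$ candidates, each of which adds the first $p-|\pmb{x}|$ items of one block. By Lemma~\ref{lem:pad} with $\rho=1/W$, the new optimal value is at least $t$ in the first case and at most $(1/N+6\delta)t$ in the second. The claim follows from \eqref{eq:delta}.
\end{proof}

In particular, the master problem is strongly NP-hard for two scenarios. If $N$ is part of the input, it has no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$.

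\subsection{The Full Model for \tsp}\label{sec:tsp}

In this section the items are the arcs of a given directed graph, which need not be complete, and the feasible solutions are its Hamiltonian cycles. We rely on three known results.
\begin{itemize}
\item Given a formula $\phi(\pmb{\alpha},\pmb{\beta})$ in 3-DNF, call $\pmb{\alpha}\in\{0,1\}^s$ \emph{winning} if $\phi(\pmb{\alpha},\pmb{\beta})$ is true for all $\pmb{\beta}$. It is $\Sigma^p_2$-complete to decide whether a winning $\pmb{\alpha}$ exists \cite{S76}. We assume $s\ge1$.
\item Given $m$ distinct points of the field $\F_q$ and a value at each of them, all polynomials of degree at most $s$ that take more than $\sqrt{sm}$ of these values can be listed deterministically in time polynomial in $m$ and $q$ \cite{GS99}.
\item Given a CNF formula, one can construct in polynomial time a directed graph and an injective map from the literals to its arcs with the following property. A set of literals is the set of true literals of a satisfying assignment if and only if it is the preimage of a Hamiltonian cycle. This is the SSP reduction from \textsc{Satisfiability} to \textsc{Directed Hamiltonian Cycle} in \cite{GW25}.
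\end{itemize}

\begin{theorem}\label{th:tsp}
For every fixed $N\ge2$ and $\varepsilon\in(0,1)$, \mro for the directed \tsp is $\Sigma^p_2$-hard to approximate within $N-\varepsilon$. This holds for simplex instances.
\end{theorem}
\begin{proof}
Let $\phi$ be given. Set $\eta=\delta^2/(2N)$ and $m=\max\{m_0,\lfloor s/\delta^2\rfloor+1\}$, and find a prime $q$ between $4m^2$ and $8m^2$. We use the constraint system with $V=\Gamma=E=\F_q$, in which constraint $e$ has scope $\{e\}$ and allows all answers. Every word satisfies this system. We encode $\pmb{\alpha}$ by the word $P_{\pmb{\alpha}}(z)=\alpha_1z+\dots+\alpha_sz^s$. As before, $t=m/|\Omega|$.

A \emph{test} consists of a probe $T$ of length $r<R$, a column $\ell$, words $w_\tau$ for $\tau\in\Gamma^r$, a map $f:\Gamma^r\to[N]$, and arrays $S^1,\ldots,S^m$ that fit $T$ and have distinct entries $e_u=S^u_{r+1,\ell}$. Its solution is the set \eqref{eq:x} with $J_\tau=D_\tau$. There are at most $q^R$ traces, so a test has polynomial size. We call it \emph{valid} if
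\[ |\{u\in[m]:P_{\pmb{\alpha}}(e_u)=w_\tau(e_u)\}|\le\delta m\qquad\text{for all $\tau$ and all winning $\pmb{\alpha}$.} \]
Let $\X\subseteq\{0,1\}^I$ be the set of solutions of valid tests. It is nonempty, because $P_{\pmb{\alpha}}-1$ has at most $s\le\delta m$ roots, so that a test with the empty probe and the constant word $1$ is valid.

We first determine the gap for $\X$. Suppose that $\pmb{\alpha}$ is winning, and take the scenarios induced by $P_{\pmb{\alpha}}$. For a valid test, let $\tau=(P_{\pmb{\alpha}}(z_1),\ldots,P_{\pmb{\alpha}}(z_r))$ and $j=f(\tau)$. The item with array $S^u$ on which scenario $j$ puts cost $1/|\Omega|$ belongs to the solution whenever $P_{\pmb{\alpha}}(e_u)\ne w_\tau(e_u)$. Hence $\opt(\X)\ge(1-\delta)t$. If no $\pmb{\alpha}$ is winning, then all tests are valid. For arbitrary scenarios, part (c) of Lemma~\ref{lem:probe} allows us to apply Lemma~\ref{lem:sample} with $J_\tau=D_\tau$. Hence $\opt(\X)\le(1/N+5\delta)t$.

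Next we represent $\X$ by Hamiltonian cycles. Membership in $\X$ has certificates that can be checked in polynomial time. Indeed, $\delta m>\sqrt{sm}$, so for a given test we can list, for each $\tau$, all polynomials of degree at most $s$ that agree with $w_\tau$ on more than $\delta m$ of the points $e_u$. The test is valid if and only if for each listed polynomial of the form $P_{\pmb{\alpha}}$ there is a $\pmb{\beta}$ that falsifies $\phi(\pmb{\alpha},\pmb{\beta})$. A certificate consists of the test and these vectors $\pmb{\beta}$. The Cook--Levin construction now gives, in polynomial time, a CNF formula $\chi(\pmb{x},\pmb{y})$ with $\X=\{\pmb{x}:\exists\pmb{y}\ \chi(\pmb{x},\pmb{y})\}$. Let $G$ be the directed graph for $\chi$. We identify item $k\in I$ with the arc of the literal $x_k$, and call these arcs \emph{marked}. The Hamiltonian cycles of $G$ then project exactly onto $\X$.

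Finally, we modify $G$ so that Lemma~\ref{lem:pad} applies. Let $W=\lceil N/(\delta t)\rceil+2$. For each node $v$, add two sets $v^-$ and $v^+$ of $W$ new nodes each. The new graph $G'$ has the following arcs:
\begin{itemize}
\item for each node $v$ of $G$, all arcs within $v^-$, from $v^-$ to $v$, from $v$ to $v^+$, and within $v^+$;
\item for each unmarked arc $(u,v)$ of $G$, all arcs from $u^+$ to $v^-$;
\item for each marked arc $(u,v)$ of $G$, a single arc from a fixed node of $u^+$ to a fixed node of $v^-$, which takes over the mark.
\end{itemize}
The set $v^-$ can only be left through $v$, and $v^+$ can only be entered from $v$. A Hamiltonian cycle of $G'$ therefore visits all of $v^-$, then $v$, and then all of $v^+$ consecutively. It contracts to a Hamiltonian cycle of $G$ with the same marked arcs.

Conversely, lift a Hamiltonian cycle of $G$ by visiting each set $v^-$ and $v^+$ in an independent, uniformly random order, subject to the first node of $v^-$ or the last node of $v^+$ being prescribed where the cycle uses a marked arc. At most one position in each set is prescribed, so each unmarked arc of $G'$ is used with probability at most $1/(W-1)\le\delta t/N$.

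By Lemma~\ref{lem:pad}, the simplex instance on $G'$ has optimal value at least $(1-\delta)t$ if a winning $\pmb{\alpha}$ exists, and at most $(1/N+6\delta)t$ otherwise. The claim follows from \eqref{eq:delta}.
\end{proof}

\section{Complexity of \mro for \selection}\label{sec:sel}

By Theorem~\ref{th:ptas}, we cannot expect a constant gap for \selection. Nevertheless, the exact problem moves from P to the second level of the hierarchy when a second scenario is added. We use two opposite scenarios to enforce one linear equation, as in the classical reductions from \textsc{Partition} (see \cite{KY97}). The main task is to force the continuous perturbations to encode a truth assignment. Apart from $\phi$ and $s$, the notation in this section is independent of Section~\ref{sec:hard}.

\begin{theorem}\label{th:sel}
For every fixed $N\ge2$, the decision version of \mro for \selection is $\Sigma^p_2$-complete, even for integer data and $b=1$.
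\end{theorem}
\begin{proof}
For membership, observe that $\opt\ge t$ if and only if for some map $\pi:\X\to[N]$ the polytope
\[ \{\pmb{c}\in\cU_1\times\dots\times\cU_N:\ \pmb{c}^{\pi(\pmb{x})}\pmb{x}\ge t\ \ \forall\pmb{x}\in\X\} \]
is nonempty. A vertex is determined by $Nn$ of its constraints and so has polynomial encoding length. We can thus guess $\pmb{c}$ and check $\max_i\pmb{c}^i\pmb{x}\ge t$ for all $\pmb{x}\in\X$. (The same argument applies to the \tsp.)

For hardness it suffices to treat $N=2$, because an additional scenario with $\tilde{\pmb{c}}^i=\pmb{0}$ has $\cU_i=\{\pmb{0}\}$. Let $\phi(\pmb{\alpha},\pmb{\beta})$ be given, and let $I$ be the set of the $2s$ literals of $\pmb{\alpha}$. We call $Z\subseteq I$ \emph{bad} if $|Z|=s$ and $Z$ is not the set of true literals of a winning $\pmb{\alpha}$.

\emph{Step 1: Describing the bad sets by one equation.}
Build a circuit of NAND gates whose inputs are $\pmb{\beta}$ and the incidence vector of $Z$. It accepts if $|Z|=s$ and $Z$ either contains two opposite literals or encodes an $\pmb{\alpha}$ for which $\phi(\pmb{\alpha},\pmb{\beta})$ is false. We may assume that every input enters some gate. Introduce a binary variable for each input and each gate. For a gate $g$ with inputs $u$ and $v$, write $u+v+2g-h=2$ with a new binary variable $h$. This equation is solvable if and only if $g$ has the correct value. Require the output gate to be $1$. Finally, for each variable $y$ introduced so far, add a variable $\bar y$ and the equation $y+\bar y=1$.

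We obtain a system $\pmb{A}\pmb{x}=\pmb{d}$ in $2p$ binary variables, for some $p\ge3$. These are the \emph{base items}. They consist of $I$ and a set $J$ of further items. Each solution has exactly $p$ ones, and the solutions project exactly onto the bad sets. The columns of $\pmb{A}$ are distinct: different pairs $\{y,\bar y\}$ are separated by the equations added last, and $y$ occurs in a gate equation while $\bar y$ does not.

Let $\pmb{A}'=p\pmb{A}-\pmb{d}\pmb{1}^\top$, with rows $\pmb{A}'_1,\pmb{A}'_2,\ldots$ Let $B$ be one more than the sum of the absolute values of its entries, and define weights $\pmb{a}=\sum_rB^r\pmb{A}'_r$. For $\pmb{v}\in\{-1,0,1\}^{2p}$, we have $\pmb{a}\pmb{v}=0$ if and only if $\pmb{A}'\pmb{v}=\pmb{0}$. Hence the weights $a_k$ are distinct integers, and a set of $p$ base items has weight zero if and only if it solves $\pmb{A}\pmb{x}=\pmb{d}$. We call these sets \emph{circuit sets}.

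\emph{Step 2: Further items.}
Let $H=1+p\max_{k\in I\cup J}|a_k|$. We add the following items, and extend $\pmb{a}$ to them.
\begin{center}
\begin{tabular}{l|l|l|l}
kind & number & weight & active in\\ \hline
filler & $p-2$ & $H$ & \\
checker of $k\in I$ & one for each $k$ & $-(p-2)H-a_k$ & both scenarios\\
first checker of $k\in J$ & one for each $k$ & $-(p-2)H-a_k$ & scenario 1\\
second checker of $k\in J$ & one for each $k$ & $-(p-2)H-a_k$ & scenario 2\\
dummy & $|J|+p-2$ & $p^2H$ &
\end{tabular}
\end{center}
The total number $n$ of items satisfies
\begin{equation}\label{eq:half}
n/2=2s+2|J|+p-2.
\end{equation}
Let $\X$ consist of all sets of $p$ items, and consider such a set of weight zero. It contains no dummy, since all weights are at least $-(p-1)H$. If it contains $u$ fillers and $v$ checkers, its weight differs from $(u-(p-2)v)H$ by less than $H$. Thus $u=(p-2)v$, which leaves two cases. If $v=0$, it is a circuit set. If $v=1$, it consists of all fillers, one checker, and one base item $k$. As the weights of base items are distinct, the checker belongs to $k$. We call the sets of this second form \emph{check sets}. All of them have weight zero.

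\emph{Step 3: The scenarios.}
We define offsets $o^i_k$ for $i\in\{1,2\}$. Let $o^1_k=-1$ for $k\in I$, and let all other offsets of base items, fillers and dummies be zero. In scenario $i$, a checker of $k$ has offset $1-s-o^i_k$ if it is active, and $-s-o^i_k$ otherwise. All offsets are at least $-s$. With $\Lambda=p(s+1)$ and $D=s+\Lambda\max_{k\in[n]}|a_k|$, set
\[ \underline{c}^i_k=D+(-1)^i\Lambda a_k+o^i_k\ge0,\qquad \tilde c^i_k=\underline{c}^i_k+\tfrac12,\qquad b=\tfrac12,\qquad t=pD+p-s+1, \]
and $C=\max_{i,k}\tilde c^i_k+\frac12$. All numbers have polynomial encoding length, and doubling the costs, $b$, $C$ and $t$ gives integer data with $b=1$. The set $\cU_i$ consists of the vectors $\underline{\pmb{c}}^i+\pmb{y}^i$ with $\pmb{y}^i\in[0,1]^n$ and $\sum_ky^i_k=n/2$.

\emph{Step 4: The value $t$ is reached if and only if a winning $\pmb{\alpha}$ exists.}
A solution of nonzero weight costs at least $pD+\Lambda-ps\ge t$ in one of the scenarios, for all $\pmb{y}^1,\pmb{y}^2$. Only check sets and circuit sets remain.

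In scenario $i$, a check set $\pmb{x}$ costs $t-p+\pmb{y}^i\pmb{x}$ if its checker is active, and at most $t-1$ otherwise. It therefore reaches $t$ if and only if $\pmb{y}^i$ equals $1$ on all its items, for a scenario $i$ in which its checker is active.

Suppose that all check sets reach $t$. Then each $\pmb{y}^i$ equals $1$ on $J$, on the fillers, and on the $|J|$ checkers that are active only in scenario $i$. By \eqref{eq:half}, its remaining entries sum to $2s$. Let $Z_i$ be the set of $k\in I$ such that $\pmb{y}^i$ equals $1$ on both $k$ and its checker. Then $|Z_i|\le s$ and $Z_1\cup Z_2=I$. Hence $(Z_1,Z_2)$ is a partition of $I$ into two sets of size $s$, and all other entries of $\pmb{y}^i$ are zero. Conversely, every such partition defines feasible vectors $\pmb{y}^1,\pmb{y}^2$ under which all check sets reach $t$.

For these vectors, consider a circuit set $\pmb{x}$, and let $Z=\pmb{x}\cap I$. It has $s$ items in $I$ and $p-s$ items in $J$. In scenario~1 it costs at most $pD-s+p<t$. In scenario~2 it costs $pD+p-s+|Z\cap Z_2|$, which is at least $t$ if and only if $Z\ne Z_1$. So all circuit sets reach $t$ if and only if $Z_1$ is not bad, that is, if and only if $Z_1$ encodes a winning $\pmb{\alpha}$.
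\end{proof}

The theorem has a consequence for adaptability. Consider the bounded problem with a fixed number of policies, continuous decisions in both stages, and a decision-independent uncertainty set that consists of the integer points of a polytope. The constraints may contain products of first-stage variables and uncertain parameters, while the recourse matrix is fixed. In \cite[Table~3]{PKGH26}, this problem is listed as coNP-hard and contained in $\Sigma^p_2$.

\begin{corollary}\label{cor:adapt}
This problem is $\Sigma^p_2$-complete for every fixed number $N\ge2$ of policies.
\end{corollary}
\begin{proof}
Take an instance from Theorem~\ref{th:sel}. The first-stage decision is $\pmb{c}\in\cU_1\times\dots\times\cU_N$. The uncertain parameters are $\pmb{x}\in\X$ and $\pmb{\xi}\in\{0,1\}^N$ with $\sum_i\xi_i\le1$. A policy $\pmb{\lambda}\in[0,1]^N$ is feasible if
\[ \sum_{i\in[N]}\lambda_i=1,\qquad \lambda_i\ge\xi_i,\qquad \pmb{c}^i\pmb{x}\ge t(\lambda_i-\xi_i)\qquad\forall i\in[N]. \]
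If $\pmb{\xi}$ is a unit vector, then $\pmb{\lambda}=\pmb{\xi}$ is feasible and no other policy is. The $N$ policies must therefore be the unit vectors. They cover all cases with $\pmb{\xi}=\pmb{0}$ if and only if $F(\pmb{c})\ge t$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The difficulty of maximizing the robust objective value depends neither on many scenarios nor on constraints that link them. Two independent scenarios make the master problem NP-hard and the full model $\Sigma^p_2$-complete. For every fixed $N\ge2$, summing the scenarios gives the best possible constant guarantee, both for the master problem (unless $\mathrm{P}=\mathrm{NP}$) and for the full model with an NP oracle (unless the polynomial hierarchy collapses). For \selection, restricting the model to a list of candidates makes it harder to approximate than the model itself.

These are worst-case statements. In particular, we do not claim that the candidate lists in Theorem~\ref{th:master} arise in a run of the iterative algorithm. Several questions remain. We have not determined the best factor in terms of $n$ and $K$ when $N$ is part of the input. Theorem~\ref{th:tsp} uses graphs that are not complete, and Theorem~\ref{th:sel} uses large cost coefficients. It would be interesting to classify \mro on complete graphs and for bounded $C$, as these settings are the closest to the existing benchmarks.

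\appendix

\section{An Approximation Scheme for \selection}\label{app:ptas}

We separate large from small items, as is common for multidimensional packing problems (see \cite{CK04}). A constant number of dual solutions then certifies a lower bound on $F$, and we search for such a certificate by dynamic programming.

\begin{proof}[Proof of Theorem~\ref{th:ptas}]
Fix $\delta>0$ such that $1/\delta$ is an integer and $\kappa:=1-(4N+3)\delta>0$. We give a polynomial-time procedure that, for a target $t>0$, either fails or returns feasible scenarios with $F(\pmb{c})\ge\kappa t/(1+\delta)$, and that does not fail if $\opt\ge t$.

This suffices. The value $\hat t$ of \eqref{eq:lp} lies in $[\opt,N\opt]$, and there is nothing to do if $\hat t=0$. Otherwise, try $t=\hat t,\ \hat t/(1+\delta),\ \hat t/(1+\delta)^2,\ldots$ The first success occurs after a constant number of calls and has $t\ge\opt/(1+\delta)$. The guarantee $\kappa/(1+\delta)^2$ tends to $1$ as $\delta\to0$.

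Scale the data so that $t=1$, and let $g=\delta/n$. We call $c^i_k-\underline{c}^i_k$ an \emph{increment} and put $B_i=\sum_k(\tilde c^i_k-\underline{c}^i_k)$. Scenarios within the bounds whose increments sum to at most $B_i$ can be raised to feasible scenarios, and this does not decrease $F$.

\emph{Options and patterns.}
An \emph{option} for item $k$ is a vector $\pmb{c}_k=(c^1_k,\ldots,c^N_k)$ within the bounds whose $i$th increment is a multiple of $g$ and at most $\min\{1,B_i\}$, for each $i$. There are polynomially many options. A \emph{choice} $\pmb{c}$ consists of one option per item. If $\opt\ge1$, cap the increments of an optimal solution at $1$ and round them down to multiples of $g$. This gives a choice $\pmb{c}^*$ with $F(\pmb{c}^*)\ge1-\delta$ whose increments in scenario $i$ sum to at most $B_i$.

An option is \emph{small} if all its entries are at most $\delta$, and \emph{large} otherwise. The \emph{type} of a large option is obtained by capping its entries at $1$ and rounding them down to multiples of $\delta^2$. A \emph{pattern} $P$ is a multiset of at most $\min\{p,N/\delta\}$ types, and $\pmb{\sigma}(P)\in\R^N$ is their sum. The numbers of types and patterns are bounded by constants. A pattern is \emph{available} for a choice if the choice has at least as many large items of each type as $P$, and at least $p-|P|$ small items. In this case, let
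\[ G_P(\pmb{c})=\min\Big\{\max_{i\in[N]}\Big(\sigma_i(P)+\sum_{k\text{ small}}c^i_ky_k\Big):\ \sum_{k\text{ small}}y_k=p-|P|,\ \ 0\le y_k\le1\Big\}. \]
A solution with more than $N/\delta$ large items costs more than $1$ in some scenario. The large items of any other solution form an available pattern. Hence
\begin{equation}\label{eq:patterns}
F(\pmb{c})\ge\min\Big\{1,\ \min_{P\text{ available}}G_P(\pmb{c})\Big\}.
\end{equation}

In the other direction, every pattern available for $\pmb{c}^*$ satisfies
\begin{equation}\label{eq:star}
G_P(\pmb{c}^*)\ge1-(2N+1)\delta.
\end{equation}
This is clear if some $\sigma_i(P)\ge1$. Otherwise, pick large items with the types in $P$. None of their entries was capped, so in scenario $i$ they cost at most $\sigma_i(P)+N\delta$. The optimal vectors $\pmb{y}$ form a polytope defined by $N+1$ constraints in addition to the bounds. A vertex of it has at most $N+1$ fractional entries, and their sum is an integer of at most $N$. Round that many of them up and the others down. This raises each cost by at most $N\delta$ and completes a set of $p$ items. Thus $1-\delta\le F(\pmb{c}^*)\le G_P(\pmb{c}^*)+2N\delta$.

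\emph{Certificates.}
For all $\pmb{\lambda}\in\R^N_+$ with $\sum_i\lambda_i\le1$ and all $\theta\in[0,\delta]$, weak duality gives
\begin{equation}\label{eq:dual}
G_P(\pmb{c})\ge\pmb{\lambda}\pmb{\sigma}(P)+(p-|P|)\theta-\sum_{k\text{ small}}\max\{0,\theta-\pmb{\lambda}\pmb{c}_k\}.
\end{equation}
By the minimax theorem, equality holds for some $\pmb{\lambda}$ with sum $1$, when $\theta$ is the $(p-|P|)$th smallest value $\pmb{\lambda}\pmb{c}_k$ among the small items (or $\theta=0$ if $|P|=p$). Take such a pair for $\pmb{c}^*$ and round it down to multiples of $g$. The three terms on the right-hand side decrease by at most $N\delta$, $\delta$ and $N\delta^2$, respectively. Rounding each summand of the last sum up to a multiple of $g$ loses at most another $\delta$. We call the right-hand side with these rounded summands the \emph{rounded bound}. By \eqref{eq:star}, each pattern available for $\pmb{c}^*$ has a pair $(\pmb{\lambda}_P,\theta_P)$ on the grid whose rounded bound is at least $\kappa$.

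\emph{The procedure.}
Enumerate all ways to assign a grid pair $(\pmb{\lambda}_P,\theta_P)$ to every pattern. There are polynomially many. For each of them, run a dynamic program that selects options item by item and records
\begin{itemize}
\item the number of large items of each type;
\item for each pattern, the sum of the rounded summands in \eqref{eq:dual};
\item for each $i$ with $B_i>0$, the sum of the increments in scenario $i$, each rounded down to a multiple of $\delta B_i/n$.
\end{itemize}
A state has a constant number of entries with polynomially many values each. The final state determines the available patterns and their rounded bounds. We accept it if all these bounds are at least $\kappa$ and each recorded sum of increments is at most $B_i$. If $\opt\ge1$, the state of $\pmb{c}^*$ is accepted in one of the runs.

Let $\pmb{c}$ be a choice that leads to an accepted state. By \eqref{eq:patterns} and \eqref{eq:dual}, $F(\pmb{c})\ge\kappa$. Its increments in scenario $i$ sum to at most $(1+\delta)B_i$. Divide all increments by $1+\delta$ and raise the result to feasible scenarios. As the lower bounds are nonnegative, each cost is still at least $c^i_k/(1+\delta)$. The objective value is therefore at least $\kappa/(1+\delta)$.
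\end{proof}

\end{document}
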